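# The smallest linearization of the general quadratic assignment problem with integer costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linearization of the quadratic assignment problem (QAP) is a mixed 0-1 linear program that reproduces the cost of every assignment. Those of Kaufman and Broeckx and of Xia and Yuan have $\Theta(n^2)$ variables and constraints. We determine the smallest possible number for Lawler's general QAP with $L$-bit integer costs, where $L\ge\log_2 n$. In the worst case, and for almost every instance, it is
$$\Theta\big(\min\{n^2,\ n^{4/3}L^{1/3}\}\big).$$
The upper bound is a polynomial-time construction whose only binary variables are the $n\lceil\log_2 n\rceil$ bits of the permutation. It uses long coefficients, which we show to be unavoidable. The lower bound allows arbitrary real coefficients and additional binary variables, provided that the encoding of permutations does not depend on the costs. The method also shows that every subset of $\{0,1\}^N$ is the set of 0-1 points of a polytope of extension complexity $O(2^{N/3})$. This order is optimal, which closes a gap left by Hrubeš and Talebanfard.

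**Keywords:** quadratic assignment problem, linearization, mixed integer linear program, extended formulation

## 1 Introduction

The quadratic assignment problem (QAP) asks for a cheapest placement of $n$ interacting facilities in $n$ locations. In the general form of Lawler [18] it reads

$$\mathbf{QAP}:\quad \min\ \sum_{i,j,k,l}q_{ijkl}\,x_{ij}x_{kl}\qquad s.t.\quad X=(x_{ij})\in\Pi_n, \tag{1.1}$$

where $\Pi_n$ is the set of $n\times n$ permutation matrices. Indices run from $0$ to $n-1$, and logarithms have base 2. We identify $X$ with the permutation $\pi$ for which $x_{i\pi(i)}=1$, and write
$$f(\pi)=\sum_{i,k}q_{i,\pi(i),k,\pi(k)}.$$
An *$L$-bit instance* has costs in $\{0,\dots,2^L-1\}$. Signed costs can be shifted, since this changes $f$ by a constant. In the special case of Koopmans and Beckmann [17], each cost is the product of a flow and a distance. The problem is NP-hard [20]; see [9] for a survey.

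A classical approach is to rewrite (1.1) as a mixed 0-1 linear program. Kaufman and Broeckx [16] did so with $\Theta(n^2)$ variables and constraints. Xia and Yuan [22] identified this as the smallest available linearization and tightened it without enlarging it. To our knowledge, no published linearization of (1.1) has smaller order. The order $n^2$ also looks necessary, because an instance has $n^4$ costs and a program of size $m$ has only about $m^2$ coefficients.

For integer costs this argument fails. Put
$$\sigma(n,L)=\min\{n^2,\ n^{4/3}L^{1/3}\}.$$
For $L\ge\log n$ we prove that every $L$-bit instance has a linearization of size $O(\sigma(n,L))$ (Theorem 3.6). For any fixed encoding of the permutations, almost every such instance requires size $\Omega(\sigma(n,L))$ (Theorem 4.3). Thus the answer for $L=\Theta(\log n)$ is $\Theta(n^{4/3}\log^{1/3}n)$, and the classical size has optimal order exactly when the costs have $\Omega(n^2)$ bits. We also determine how the answer depends on the permitted length of the coefficients.

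These results concern exact formulations in exact arithmetic, and we make no claim about floating-point solvers. The upper bounds apply to integer Koopmans–Beckmann instances. The lower bounds concern general costs and do not cover that subclass.

The construction packs many costs into one coefficient, so that $f(\pi)$ becomes one digit of a long integer $W$. The difficulty is to extract this digit with continuous variables only. The constraints that produce $W$ act as multiplication by $W$, so two copies in series produce $W^2$. The point $(W,W^2)$ lies on a strictly convex curve, and this forces a small linear system to return the binary digits of $W$ exactly.

Several ingredients are known. The packing is Kronecker substitution. Storing many bits in one real parameter is the bit-extraction technique for neural networks [4, 5]. Our folding inequalities adapt the reflections of Ben-Tal and Nemirovski [8] and the sawtooth expansion of the square [7, 24]. The lower bound counts sign patterns, as in [12, 14].

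The closest earlier work on optimal size is that of Hrubeš and Talebanfard [14]. They studied polytopes whose 0-1 points form a prescribed subset of $\{0,1\}^N$, and placed the worst-case extension complexity between $2^{(1-o(1))N/3}$ and $O(2^{N/2})$. Our method gives the exact order $\Theta(2^{N/3})$.

Section 2 recalls the known linearizations and defines size. Section 3 constructs the new linearization, and Section 4 proves that it is optimal. Section 5 applies the method to other models. Section 6 concludes.

## 2 The known linearizations

### 2.1 *The standard linearization*

Adams and Johnson [1] introduce a variable for each product $x_{ij}x_{kl}$ and multiply the assignment constraints by the assignment variables. The result has size $\Theta(n^4)$. Compact variants reduce the number of equations but keep the product variables [19].

### 2.2 *The linearizations of quadratic size*

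Define
$$l_{ij}=\min_{\pi:\,\pi(i)=j}\sum_k q_{i,j,k,\pi(k)},\qquad u_{ij}=\max_{\pi}\sum_k q_{i,j,k,\pi(k)}.$$
For nonnegative costs, (1.1) is equivalent to minimizing $\sum_{i,j}y_{ij}$ subject to $X\in\Pi_n$ and
$$y_{ij}\ge\sum_{k,l}q_{ijkl}x_{kl}-u_{ij}(1-x_{ij}), \tag{2.1}$$
$$y_{ij}\ge l_{ij}x_{ij}. \tag{2.2}$$
With $y_{ij}\ge0$ in place of (2.2), this is the model of Kaufman and Broeckx [16], a relative of Glover's linearization [11]. Xia and Yuan [22] added inequalities of type (2.2). Their continuous relaxation is at least as strong as the Gilmore–Lawler bound [10, 18],
$$GLB=\min_\pi\sum_i l_{i\pi(i)},$$
and is dominated by that of Adams and Johnson [13, 15].

### 2.3 *The size of a linearization*

A definition must ask for more than the correct optimal value, since a program with one variable can have any prescribed optimum.

**Definition 2.1.** A *code* is an injective map $\phi$ from the permutations to some $\mathbb R^s$, chosen independently of the costs. A *linearization* of an instance with code $\phi$ is a linear minimization problem in binary and continuous variables such that:

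1. the first $s$ coordinates of every feasible point equal $\phi(\pi)$ for some $\pi$;
2. for every $\pi$, the minimum over the feasible points that begin with $\phi(\pi)$ is $f(\pi)$.

Its *size* is the number of variables plus the number of inequalities. An equation counts as two inequalities.

The coefficients may be any real numbers and may depend on the costs in any way. General integer variables are not admitted, except through their binary expansions. The models above are linearizations with code $\phi(\pi)=X$. Linearizations of a function on $\{0,1\}^N$ are defined in the same way, with the identity as code.

## 3 A smaller linearization

Let $\xi\in\{0,1\}^N$. A system of linear inequalities in $\xi$ and auxiliary continuous variables *evaluates* a function $F$ if, for every binary $\xi$, it has exactly one solution, and in this solution a designated variable $z$ equals $F(\xi)$. The size of such a system counts its auxiliary variables and its inequalities.

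### 3.1 *Switching programs*

A *switching program* of length $S$ starts from an input $y_0$ and computes
$$y_p=\begin{cases}\ell_p^0(y_0,\dots,y_{p-1})&\text{if }\xi_{\kappa(p)}=0,\\ \ell_p^1(y_0,\dots,y_{p-1})&\text{if }\xi_{\kappa(p)}=1,\end{cases}\qquad p=1,\dots,S.$$
Here $\kappa(p)$ is a fixed index, and $\ell_p^0,\ell_p^1$ are homogeneous linear forms with nonnegative integer coefficients. The two forms may coincide.

The program *computes* the integer $W(\xi)$ obtained as $y_S$ from the input $y_0=1$. It has *precision* $D$ if its coefficients are less than $2^D$ and, for $y_0=1$ and every $\xi$, so are the values of both forms at every step.

Put $H=4^D$ and associate with each step the four linear inequalities
$$|y_p-\ell_p^0|\le H\xi_{\kappa(p)},\qquad |y_p-\ell_p^1|\le H(1-\xi_{\kappa(p)}). \tag{3.1}$$

**Lemma 3.1.** *For binary $\xi$ and $0\le y_0\le2^D$, system (3.1) has exactly one solution. It satisfies $y_S=y_0W(\xi)$.*

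**Proof** At each step one right-hand side is zero, so $y_p$ must take the value prescribed by the program. By homogeneity, every form then has $y_0$ times the value that it has on input 1. Both forms therefore lie in $[0,H]$, and the other inequality holds. ■

### 3.2 *Binary digits from continuous variables*

For numbers $W$ and $Z$, consider the following linear system in continuous variables $v_0,\dots,v_D$ and $b_0,\dots,b_D$:

$$v_0=0,\qquad v_D=2W+1-2^D,\qquad b_D=1, \tag{3.2}$$
$$|b_k-b_{k+1}|\le 2^k+v_k-v_{k+1},\qquad 0\le k<D, \tag{3.3}$$
$$|b_k+b_{k+1}-1|\le 2^k+v_k+v_{k+1},\qquad 0\le k<D, \tag{3.4}$$
$$\sum_{k<D}\big(4^k+2^{k+1}v_k\big)=4Z+4(1-2^D)W+(1-2^D)^2. \tag{3.5}$$

**Lemma 3.2.** *Let $W$ be an integer with $0\le W<2^D$, and let $Z=W^2$. Then (3.2)–(3.5) has exactly one solution, and $b_0,\dots,b_{D-1}$ are the binary digits of $W$.*

**Proof** Under (3.2), the right-hand side of (3.5) is $v_D^2$. By telescoping, (3.5) is then equivalent to
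$$\sum_{k<D}\Big[(2^k+v_k)^2-v_{k+1}^2\Big]=0. \tag{3.6}$$

We first prove uniqueness. Inequalities (3.3) and (3.4) give $2^k+v_k\ge|v_{k+1}|$. Every bracket in (3.6) is therefore nonnegative, and hence zero. Thus $v_k=|v_{k+1}|-2^k$, which determines all $v_k$ from $v_D$. Moreover, for each $k$ one of the right-hand sides in (3.3) and (3.4) vanishes. This determines $b_k$ from $b_{k+1}$.

For existence, let $b_0,\dots,b_{D-1}$ be the digits of $W$, let $b_D=1$, and put
$$w_k=2(W\bmod 2^k)+1-2^k,\qquad v_k=(2b_k-1)w_k.$$
Then (3.2) holds. We have $|w_k|\le2^k-1$ and $w_{k+1}=w_k+2^k(2b_k-1)$. Hence $w_{k+1}$ has sign $2b_k-1$ and absolute value $2^k+v_k\ge1$. It follows that
$$v_{k+1}=\pm(2^k+v_k),$$
with the plus sign exactly when $b_k=b_{k+1}$. This proves (3.6). Of the inequalities (3.3) and (3.4), one reads $0\le0$ and the other reads $1\le2(2^k+v_k)$, so both hold. ■

**Proposition 3.3.** *Suppose that a switching program of length $S$ and precision $D$ computes $W$. Let $F(\xi)$ be the digit of $W(\xi)$ at a fixed position in base $2^\lambda$. Then $F$ is evaluated by a system of size $O(S+D)$ with integer coefficients of $O(D)$ bits.*

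**Proof** Take two copies of (3.1), in variables $y$ and $y'$, and impose $y_0=1$ and $y'_0=y_S$. Lemma 3.1 gives $y_S=W(\xi)$ and $y'_S=W(\xi)^2$. Add (3.2)–(3.5) with $W=y_S$ and $Z=y'_S$. By Lemma 3.2, the $b_k$ with $k<D$ are the binary digits of $W(\xi)$. The required digit in base $2^\lambda$ is a fixed linear combination of them, which defines $z$. ■

### 3.3 *Packing the costs*

Let $M=2^h$ with $h\ge1$. An *address* is a number in $\{0,\dots,M-1\}$ whose binary digits are $h$ specified coordinates of $\xi$.

**Proposition 3.4.** *Let $J_0,\dots,J_{r-1}$ be addresses, and let*
$$F(\xi)=\sum_{i,k<r}q_{i,J_i,k,J_k},$$
*where all $q_{ijkl}$ belong to $\{0,\dots,2^L-1\}$. Put $\lambda=L+\lceil2\log r\rceil$. For every power of two $t\le M$, the function $F$ is evaluated by a system of size*
$$O\big(rM/t+r\log t+t^2\lambda\big)$$
*with integer coefficients of $O(t^2\lambda)$ bits. For $t=1$, size $O(rM)$ suffices.*

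**Proof** Put $R=2^\lambda$, so that $r^2(2^L-1)<R$. Split each address as $J_i=ta_i+c_i$ with $0\le c_i<t$. For $0\le a,a'<M/t$ define the constants
$$Q_{i,a,k,a'}=\sum_{c,c'<t}q_{i,\,ta+c,\,k,\,ta'+c'}\,R^{\,c+tc'}, \tag{3.7}$$
and let
$$W(\xi)=\sum_{i,k}Q_{i,a_i,k,a_k}\,R^{\,(t-1-c_i)+t(t-1-c_k)}. \tag{3.8}$$

After substituting (3.7) into (3.8), the term indexed by $(i,k,c,c')$ has exponent
$$t^2-1+(c+tc')-(c_i+tc_k).$$
For fixed $(i,k)$ these exponents are distinct. Thus each power of $R$ has total coefficient at most $r^2(2^L-1)<R$, and no carries occur. The exponent is $t^2-1$ exactly when $(c,c')=(c_i,c_k)$. Therefore $F(\xi)$ is the base-$R$ digit of $W(\xi)$ at position $t^2-1$.

The following switching program computes $W$.

**Step 1.** For each $k$, multiply $y_0$ by $R^{t(t-1-c_k)}$. To do so, go through the positions $p<\log t$ and multiply by $R^{t2^p}$ if bit $p$ of $c_k$ is zero.

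**Step 2.** For each $k$, send this value down a binary tree controlled by the bits of $a_k$. A node with value $y$ and control bit $\beta$ has children with values $(1-\beta)y$ and $\beta y$. Call the leaves $Y_{k,a'}$. The leaf with $a'=a_k$ receives the value from Step 1, and the others receive zero.

**Step 3.** For all $i$ and $a$, form $g_{i,a}=\sum_{k,a'}Q_{i,a,k,a'}Y_{k,a'}$.

**Step 4.** For each $i$, select $g_{i,a_i}$ by a binary tree of choices controlled by the bits of $a_i$.

**Step 5.** Multiply each selected value by $R^{t-1-c_i}$, bit by bit as in Step 1, and add the results.

The length is at most $4rM/t+2r\log t+1$. On input 1, all forms in Steps 1 and 2 are at most $R^{t(t-1)}$. Each constant (3.7) is less than $R^{t^2}/r^2$. Step 3 adds at most $r$ nonzero terms, and Step 5 multiplies by at most $R^{t-1}$ and adds $r$ terms. Hence the program has precision $D=(2t^2-1)\lambda$, and Proposition 3.3 applies.

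If $t=1$, then $W=F$, and one copy of (3.1) is enough. ■

**Example 3.1.** Consider one pair $(i,k)$ with $M=t=2$, and use $R=10$ for readability. If the costs at $(0,0),(1,0),(0,1),(1,1)$ are $3,1,4,2$, then $Q=2413$. The corresponding values of $W$ are $2413000$, $241300$, $24130$ and $2413$. Their thousands digits are $3,1,4,2$.

**Corollary 3.5.** *For $N,L\ge1$, every function $F:\{0,1\}^N\to\{0,\dots,2^L-1\}$ is evaluated by a system of size $O(\min\{2^{N/2},(2^NL)^{1/3}\})$.*

**Proof** Cover the coordinates by two addresses of $\lceil N/2\rceil$ bits each. Store $F$ in the table for the pair $(i,k)=(0,1)$, and set all unused entries to zero. Then $r=2$ and $\lambda=L+2$. If $L\le M$, let $t$ be the largest power of two not exceeding $(M/L)^{1/3}$. Otherwise let $t=1$. ■

### 3.4 *The new model*

We use the *binary code*, which lists the $\lceil\log n\rceil$ bits of each of $\pi(0),\dots,\pi(n-1)$.

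**Theorem 3.6.** *Let $n\ge2$ and $L\ge\log n$. Every $L$-bit instance of (1.1) has a linearization of size $O(\sigma(n,L))$ whose only binary variables are the $n\lceil\log n\rceil$ bits of the binary code.*

*For every $P\ge L$, it also has such a linearization with integer coefficients of $O(P)$ bits and size*
$$O\Big(\sigma(n,L)+n^2\sqrt{L/P}\Big). \tag{3.9}$$
*Both can be constructed in time polynomial in $n$ and $L$.*

**Proof** Take $r=n$ and $M=2^{\lceil\log n\rceil}<2n$. Give each facility its own address $J_i$, and extend the costs by zero to locations $\ge n$.

We first force $(J_0,\dots,J_{n-1})$ to be a permutation. Sort the addresses by Batcher's network [6], which has $O(n\log^2n)$ comparators, and compare the result with $(0,\dots,n-1)$. This is a Boolean circuit with $O(n\log^3n)$ AND and NOT gates. As usual (cf. [23]), represent a NOT gate by $w=1-u$ and an AND gate by
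$$w\ge0,\qquad w\le u,\qquad w\le v,\qquad w\ge u+v-1.$$
For binary inputs these constraints determine all gate variables, which can therefore be continuous. Require the output to be 1.

Now add the system of Proposition 3.4 and minimize $z$. The feasible points correspond one-to-one to the permutations, and $z=f(\pi)$. We have $\lambda=O(L)$, and $n\log^3n=O(n^{4/3})$. Hence the size is
$$O(n^2/t+t^2L+n^{4/3}),$$
and it is $O(n^2)$ for $t=1$.

If $L>n^2$, take $t=1$ for both assertions. Otherwise, for the first assertion, let $t$ be the largest power of two not exceeding $(n^2/L)^{1/3}$. For the second, let it be the largest power of two not exceeding $\min\{(n^2/L)^{1/3},\sqrt{P/L}\}$. Then $t^2L\le\min\{\sigma(n,L),P\}$, and $n^2/t$ is bounded by (3.9).

All coefficients are given by explicit formulas and have polynomial length. ■

The Gilmore–Lawler bound and its reduced costs can be built in at the same order of size. Let $\bar l_{ij}\ge0$ be the reduced costs from an integral optimal dual solution of the assignment problem that defines $GLB$.

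**Proposition 3.7.** *The linearization of size $O(\sigma(n,L))$ in Theorem 3.6 can be chosen so that the following holds. If the bits of the facilities in any set $I$ are fixed to locations $\pi(i)$, then the continuous relaxation has value at least $GLB+\sum_{i\in I}\bar l_{i\pi(i)}$.*

**Proof** Every permutation satisfies
$$f(\pi)\ge\sum_il_{i\pi(i)}=GLB+\sum_i\bar l_{i\pi(i)}.$$
In particular, each $\bar l_{ij}$ has $O(L)$ bits. By Corollary 3.5, $z_i=\bar l_{i,J_i}$ is evaluated from the bits of facility $i$ alone by a system of size $O(\min\{\sqrt n,(nL)^{1/3}\})$. The $n$ systems have total size $O(\sigma(n,L))$. Add them, together with the valid inequalities $z_i\ge0$ and $z\ge GLB+\sum_iz_i$. Fixing the bits of facility $i$ forces $z_i=\bar l_{i\pi(i)}$. ■

## 4 A matching lower bound

Real coefficients cannot be counted directly. We use the following form of Warren's theorem [21], which allows zero signs; see [2].

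**Theorem 4.1.** *For $J\ge p$, any $J$ real polynomials of degree at most $d\ge1$ in $p$ variables take at most $(8edJ/p)^p$ sign patterns in $\{-,0,+\}^J$.*

By repeating polynomials if necessary, the number is at most $(8edJ)^p$ for every $J\ge1$.

Fix points $\phi_1,\dots,\phi_E\in\mathbb R^s$ and a nonempty finite set $\mathcal T\subset\mathbb R$. Consider programs with $m\ge1$ inequalities and a linear objective, in $s$ code variables and $m$ further variables. Any of the further variables may be binary. The *pattern* of a program is the set of pairs $(\iota,\tau)\in\{1,\dots,E\}\times\mathcal T$ for which $\phi_\iota$ extends to a feasible point of objective value at most $\tau$. Smaller programs are included by adding zero rows and columns.

**Lemma 4.2.** *For an absolute constant $C$, the logarithm of the number of patterns is at most*
$$C\,m(m+s)\big(m+\log(E|\mathcal T|)\big).$$

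**Proof** Regard the $p\le(m+1)(m+s+1)$ coefficients of the program as indeterminates. There are $2^m$ choices for the set of binary variables. Fix one.

After fixing $\iota$, $\tau$ and the values of the binary variables, we are left with a system $Gy\le g$ of $m+1$ inequalities in at most $m$ unknowns. The entries of $(G\mid g)$ are affine functions of the indeterminates.

The signs of the minors of $(G\mid g)$ determine whether this system is solvable. Indeed, suppose that it is solvable. Restrict it to a basis $B$ of the columns of $G$. The resulting polyhedron is nonempty and has a vertex $y_B=G_{AB}^{-1}g_A$, for some set $A$ of rows. The slack of a row $i\notin A$ at this point is
$$\det\begin{pmatrix}G_{AB}&g_A\\G_{iB}&g_i\end{pmatrix}\Big/\det G_{AB}.$$
Conversely, any nonsingular square submatrix $G_{AB}$ for which all these ratios are nonnegative yields a solution. The empty submatrix is allowed and has determinant 1.

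Thus the pattern is determined by the signs of at most $E|\mathcal T|\,2^m4^{m+1}$ polynomials of degree at most $m+1$. Theorem 4.1 gives the bound. ■

For a linearization that contains the variables and constraints $X\in\Pi_n$ and uses $X$ as its code, the *added size* is the number of its other variables and inequalities.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large, let $L\ge\log n$ and $P\ge1$, and fix a code. Each of the following statements holds for all but a fraction $2^{-cn^4L}$ of the $L$-bit instances of (1.1).*

*(a) Every linearization has size at least $c\,\sigma(n,L)$.*

*(b) Every linearization whose coefficients are quotients of $P$-bit integers has size at least $c\,n^2\sqrt{L/P}$.*

*(c) Every linearization that keeps $X\in\Pi_n$ has added size at least $c\min\{n^2,n\sqrt L\}$.*

**Proof** Choose disjoint index sets $I_1,I_2$, each of size $\lfloor n/4\rfloor$. Call $(i,j,k,l)$ a *test index* if $i,j\in I_1$ and $k,l\in I_2$. There are $E=\lfloor n/4\rfloor^4$ test indices.

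For each test index $\iota=(i,j,k,l)$, fix a permutation $\pi_\iota$ that sends $i$ to $j$, sends $k$ to $l$, and sends all other elements of $I_1\cup I_2$ outside $I_1\cup I_2$. This is possible because $|I_1\cup I_2|\le n/2$. The only cost with a test index that occurs in $f(\pi_\iota)$ is $q_\iota$.

Choose an $L$-bit instance uniformly at random, and condition on the costs whose indices are not test indices. The vector $(f(\pi_\iota))_\iota$ is then uniformly distributed over $2^{LE}$ values. It therefore suffices to show, in each case, that programs below the stated bound produce at most $2^{LE/2}$ such vectors.

Apply Lemma 4.2 with the points $\phi(\pi_\iota)$ and $\mathcal T=\{0,\dots,n^22^L-1\}$. The pattern of a linearization determines the vector $(f(\pi_\iota))_\iota$, and $\log(E|\mathcal T|)\le7L$. In each case let $m$ be the integer part of the stated bound, with $c\le1$.

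(a) A program of size at most $m$ has $s\le m$. The logarithm of the number of patterns is
$$O(m^3+m^2L)=O(c^2n^4L).$$

(b) There are $2^{O(m^2P)}=2^{O(c^2n^4L)}$ programs of size at most $m$ with such coefficients, and each produces at most one vector.

(c) Here $s=n^2\ge m$. The assignment constraints hold at all test points and can be omitted. The logarithm of the number of patterns is
$$O\big(n^2(m^2+mL)\big)=O(cn^4L).$$

For sufficiently small $c$, each exponent is at most $LE/2$, and also $cn^4L\le LE/2$. ■

Theorems 3.6 and 4.3 together give the main result.

**Corollary 4.4.** *For $L\ge\log n$, the smallest size at which all $L$-bit instances of (1.1) can be linearized with a common code is $\Theta(\sigma(n,L))$. If coefficients are limited to $C_0P$ bits, where $P\ge L$ and $C_0$ is a sufficiently large absolute constant, it is*
$$\Theta\Big(\sigma(n,L)+n^2\sqrt{L/P}\Big).$$

In particular, the models of Section 2.2 have optimal order when coefficients may be only a constant factor longer than the costs. Reducing the size by a factor $t$ requires coefficients longer by a factor of order $t^2$. This exchange is available down to size $\sigma(n,L)$, and below it even real coefficients do not help.

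## 5 Further linearizations based on the new model

### 5.1 *Keeping the assignment variables*

One may wish to keep $X$, for example to branch on it. The models of Section 2.2 have added size $\Theta(n^2)$.

**Theorem 5.1.** *Let $n\ge2$ and $L\ge\log n$. Every $L$-bit instance has a linearization that keeps $X\in\Pi_n$, may use additional binary variables, and has added size*
$$O\big(n\log n+\min\{n^2,n\sqrt L\}\big).$$
*Its continuous relaxation has value at least $GLB$. For $L\ge\log^2n$, this order of the added size is optimal.*

**Proof** Use $M$, $R$, $\lambda$ and the splitting $\pi(i)=ta_i+c_i$ from Section 3, with $r=n$. Each bit of $\pi(i)$ is a sum of variables $x_{ij}$, so it can serve as a control bit in (3.1). Replace Steps 1–3 by the linear forms
$$g_{i,a}(X)=\sum_{c<t}R^c\sum_{k,l}q_{i,\,ta+c,\,k,\,l}\,x_{kl}.$$
Steps 4 and 5 then produce
$$W=\sum_iR^{t-1-c_i}g_{i,a_i}(X).$$
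All forms involved lie in $[0,2^D)$ for $D=(2t-1)\lambda$. Hence $O(n^2/t+n\log t)$ variables and inequalities of type (3.1) enforce these steps. As before there are no carries, and the digit of $W$ at position $t-1$ is $f(\pi)$.

Introduce $D$ binary variables with $W=\sum_{k<D}2^kb_k$, and read off this digit as $z$. The added size is $O(n^2/t+n\log n+tL)$. If $L\le n^2$, let $t$ be the largest power of two not exceeding $n/\sqrt L$. Otherwise take $t=1$ and $z=W$, without the new binary variables.

The valid inequality $z\ge\sum_{i,j}l_{ij}x_{ij}$ gives the assertion on the relaxation, since the assignment polytope is integral. Optimality follows from Theorem 4.3(c). ■

### 5.2 *Arbitrary sets of 0-1 points*

The *extension complexity* of a polytope is the least number of facets of a polytope that maps affinely onto it. For $A\subseteq\{0,1\}^N$, the *separation complexity* $\operatorname{sep}(A)$ is the least extension complexity of a polytope $K$ with $K\cap\{0,1\}^N=A$. Hrubeš and Talebanfard [14, Theorem 1] proved that $\operatorname{sep}(A)=O(2^{N/2})$ for all $A$, and that $\operatorname{sep}(A)\ge2^{(1-o(1))N/3}$ for some $A$.

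**Theorem 5.2.** *Every $A\subseteq\{0,1\}^N$ satisfies $\operatorname{sep}(A)=O(2^{N/3})$, and almost every $A$ satisfies $\operatorname{sep}(A)=\Omega(2^{N/3})$.*

**Proof** Apply Corollary 3.5 with $L=1$ to the indicator function of $A$. Add $0\le\xi\le1$ and $z=1$. The 0-1 points of the projection onto $\xi$ are exactly the elements of $A$, and the system has $O(2^{N/3})$ inequalities.

Its solution set is bounded. The inequalities (3.1) bound the variables $y_p$ and $y'_p$ successively, and hence also $v_D$. The remaining $v_k$ are at least $-2^k$ and are bounded above through (3.5). Then (3.3) bounds the $b_k$.

Conversely, a polytope with $m$ facets has dimension at most $m$. Membership in its affine image in $\mathbb R^N$ is therefore expressed by $m+2N$ inequalities with at most $m$ auxiliary variables. Apply Lemma 4.2 with all $2^N$ points of the cube, the zero objective and $\mathcal T=\{0\}$. At most $2^{O((m+N)^3)}$ of the $2^{2^N}$ sets have $\operatorname{sep}(A)\le m$. This is a vanishing fraction when $m$ is a sufficiently small constant times $2^{N/3}$. ■

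### 5.3 *Polynomials in binary variables*

For polynomials of degree $d$ in $N$ binary variables, the standard linearization has size $O(N^d)$. For the related problem of quadratization with real coefficients, Anthony, Boros, Crama and Gruber [3] showed that $\Omega(N^{d/2})$ auxiliary variables can be necessary. For linearization with short integer data, the exponent is $d/3$.

**Theorem 5.3.** *Fix $d\ge4$, and let $\log N\le L\le N$. Among multilinear polynomials of degree at most $d$ on $\{0,1\}^N$ with integer coefficients of absolute value less than $2^L$, the worst-case size of a smallest linearization is*
$$\Theta\big((N^dL)^{1/3}\big).$$
*For $d=3$, size $O(NL)$ suffices. The upper bounds use no additional binary variables, and the constants depend only on $d$.*

**Proof** We may pad $N$ to a power of two, remove the constant term, and evaluate the positive and negative parts separately. By repeating variables, write
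$$F(\xi)=\sum_{\alpha\in\{0,\dots,N-1\}^d}q_\alpha\,\xi_{\alpha_1}\cdots\xi_{\alpha_d},\qquad 0\le q_\alpha<2^L.$$

Let $e=\lceil d/2\rceil$, and let $u\le N^{\lfloor d/2\rfloor-1}$ be a power of two. Choose powers of two $u_1,\dots,u_d\le N$ with
$$u_e=u_{e+1}=N,\qquad\prod_{p<e}u_p=\prod_{p>e+1}u_p=u.$$
Put $t_p=N/u_p$, $T_p=\prod_{p'<p}t_{p'}$ and $T=\prod_pt_p=N^{d-2}/u^2$. Let $\lambda=L+d\log N$ and $R=2^\lambda$. For $0\le a_p<u_p$, with sums over $0\le c_p<t_p$, define
$$s_{p,a_p}=\sum_{c_p}\xi_{t_pa_p+c_p}R^{T_p(t_p-1-c_p)},\qquad Q_a=\sum_{c}q_{(t_pa_p+c_p)_p}R^{\sum_pT_pc_p},$$
$$W=\sum_aQ_a\prod_{p=1}^ds_{p,a_p}.$$

The map $c\mapsto\sum_pT_pc_p$ is injective. A term of $W$ that takes $c$ from $Q_a$ and $c'$ from the product has exponent $T-1+\sum_pT_p(c_p-c'_p)$. For each of the $N^d$ pairs $(a,c')$, at most one $c$ gives any prescribed exponent. Thus no carries occur. The exponent is $T-1$ exactly when $c=c'$, so the digit at that position is $F(\xi)$.

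Each of the following operations takes $N$ switching steps.

1. From a value $y$, obtain all products $y\,s_{p,a_p}$, $a_p<u_p$. They are linear forms in the $N$ values $\xi_iy$.
2. From values $g_{a_p}$, $a_p<u_p$, obtain $\sum_{a_p}s_{p,a_p}g_{a_p}$. It is a linear form in the $N$ values $\xi_{t_pa_p+c_p}g_{a_p}$.

Apply the first operation for $p=1,\dots,e$ to obtain all products $y_0\prod_{p\le e}s_{p,a_p}$. Sum these over $a_1,\dots,a_e$ with coefficients $Q_a$. Then apply the second operation for $p=e+1,\dots,d$. Each value of $p$ requires at most $u$ operations, so the program has length $O(Nu)$. On input 1, every form is a sum of at most $N^d$ terms, each at most $R^{2T-1}$. Hence the program has precision $2T\lambda$.

Proposition 3.3 gives size
$$O\big(Nu+N^{d-2}L/u^2\big).$$
For $d=3$, take $u=1$. For $d\ge4$, let $u$ be the largest power of two not exceeding $(N^{d-3}L)^{1/3}$. This is admissible because $L\le N$ and $(d-2)/3\le\lfloor d/2\rfloor-1$.

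For the lower bound, homogeneous multilinear polynomials of degree $d$ take arbitrary $L$-bit values at the $\binom Nd$ points with exactly $d$ ones. If all of them have linearizations of size at most $m$, then $m\ge N\ge L$. Lemma 4.2 now gives $L\binom Nd=O(m^3)$. ■

## 6 Conclusions and further work

For the general QAP with $L$-bit costs, $L\ge\log n$, the smallest linearization has worst-case size $\Theta(\min\{n^2,(n^4L)^{1/3}\})$. Up to the classical value $n^2$, this is the cube root of the number of bits in the instance. The same law holds for arbitrary sets of 0-1 points and for the polynomials of degree at least four in Theorem 5.3. In all three cases, additional binary variables cannot improve the order of the total size.

Three questions remain open here. For 0-1 costs, our arguments leave a factor $\log^{1/3}n$, caused by the space reserved for carries. When $X$ is kept and $L=\Theta(\log n)$, the optimal added size lies between orders $n\sqrt{\log n}$ and $n\log n$. Finally, we do not know whether Theorem 5.1 holds without additional binary variables.
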